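\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Stump}{\mathrm{Stump}}

\title{On the Hardness of $\ell_p$-norm Stump Verification: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhang, Chen, Boning and Hsieh showed that complete $\ell_p$ robustness verification of decision stump ensembles is NP-complete for $p\in(0,\infty)$. Their reduction places the thresholds and the radius at exact $p$-th roots. We give a shorter reduction in which the radius is $1$ and each threshold is any rational number in an explicit open interval. Its correctness follows from summing one inequality, with no root extraction, no boundary cases and no case distinction on $p$. We also supply the membership argument. Like the original, our theorem treats $p$-th powers as exact. We show that hardness holds for every real $p$ without this convention, while membership in NP does not.
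\end{abstract}

\section{Introduction}

Small changes to an input can alter the prediction of a tree ensemble, and it is hard to decide whether such a change exists \citep{kantchelian}. Ensembles of stumps, which are trees with a single split, are an exception under the $\ell_\infty$ norm, because each feature can be attacked separately \citep{andriushchenko}. Under an $\ell_p$ norm the features share one budget, and the main theorem of \citet[Theorem~1]{wang} states that verification is then NP-complete for every $p\in(0,\infty)$.

In this paper we simplify the proof of that theorem. The original reduction makes the cost of crossing each threshold \emph{equal} to an item weight. This forces irrational thresholds and puts the tight solutions exactly on the boundary of the ball. Equality is unnecessary: to tell an integer sum at most $b$ from one at least $b+1$, the costs need only be proportional to the weights up to a factor $(b+1)/b$. A relative error does not grow under summation, so no error analysis is needed. Our contributions are as follows.
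\begin{itemize}
\item We prove the theorem for all $p\in(0,\infty)$. The only outside result used is the NP-completeness of Subset Sum. The proof is still a knapsack-type reduction, and the simplification lies in the choice of thresholds.
\item Since the reduction outputs short rational numbers, it also applies to ordinary binary inputs. Table~\ref{tab:summary} shows what holds under each way of reading the problem.
\end{itemize}
Section~\ref{sec:background} fixes the problem and reviews the earlier proofs. Section~\ref{sec:proof} contains the whole proof of the theorem. Section~\ref{sec:bits} and the appendices concern only the model of computation.

\begin{table}[ht]
\centering\small
\caption{Values of $p$ covered in this paper. The last entry cannot be improved to ``all $p$'' (Proposition~\ref{prop:limits}).}
\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
Input and machine & NP-hard & In NP\\
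\hline
Rationals, exact $p$-th powers & all $p$ & all $p$\\
\hline
Formal $p$-th roots, Turing machine & all $p$ & all $p$\\
\hline
Rationals, Turing machine & all $p$ (Turing reduction if $p\notin\mathbb{Q}$) & integer $p$\\
\hline
\end{tabular}
\end{table}

\section{Background and Related Work}
\label{sec:background}

\paragraph{Background}
A stump with feature $j$ and threshold $\eta$ maps $z\in\R^d$ to one leaf value if $z_j<\eta$ and to another if $z_j\ge\eta$. An ensemble $F$ is a sum of stumps, and it labels $z$ by the sign of $F(z)$, with any fixed rule for $F(z)=0$. An additive constant can be absorbed into the leaves of one stump. We write $\|z\|_p^p=\sum_j|z_j|^p$, and $\I(\cdot)$ denotes an indicator.

\begin{definition}[Stump Verification Problem]
Fix $p\in(0,\infty)$. An instance of $\Stump_p$ consists of an ensemble $F$, a point $x$ and a radius $\epsilon>0$, all with rational data. The question is whether there is an adversarial example, that is, a point $z$ with $\|z-x\|_p\le\epsilon$ whose label differs from that of $x$.
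\end{definition}

As usual, NP-completeness refers to this question. Robustness is its complement.

A statement about every real $p$ needs a convention for $p$-th powers. \citet{wang} implicitly compute with exact powers and roots. We use only a \emph{power test}, which returns in one step the sign of $u_1^p+\dots+u_k^p-c$ for given nonnegative rationals $u_1,\dots,u_k,c$. In Theorem~\ref{thm:main}, the reduction and the certificate checker may make power tests, and all other work is counted in bit operations.

\paragraph{Hardness of robustness verification}
\citet{kantchelian} proved hardness for ensembles of deeper trees. For stumps, \citet{wang} start from 0-1 Knapsack with weights $w_i$ and capacity $C$. They use thresholds $x_i+w_i^{1/p}$ and radius $C^{1/p}$, and they do not discuss rounding or membership in NP. Their construction is also sensitive to ties. As printed, it sends the yes-instance with one item and all parameters equal to $1$ to an ensemble that is constant on the ball, although this is easy to repair.

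The closest later work is \citet[Theorem~3]{calzavara}, who prove NP-hardness for large-spread ensembles and integer $p$. They reduce from Subset Sum with one stump per feature, first for $p=1$, and then extend the argument to larger $p$. We take the use of one stump per item from these two papers, and the choice of Subset Sum from the second.

\paragraph{Related techniques}
Letting each number serve as both cost and gain is the textbook passage from Subset Sum to Knapsack; \citet{faliszewski} use it for bribery in weighted elections. It is also standard to use a gap to replace a root by a rational number; see \citet[Corollary~5.3]{das} for a recent $\ell_p$ example. Our membership argument uses the nearest point of a box, as in \citet{chen} and \citet[Proposition~1]{wang}, and we prove what we need about it.

\section{$\ell_p$-norm Robustness Verification of Stumps}

\subsection{Ensemble decision stumps}
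\label{sec:proof}

Subset Sum asks, for positive integers $a_1,\dots,a_n,b$ in binary, whether $a(S):=\sum_{i\in S}a_i$ equals $b$ for some $S\subseteq\{1,\dots,n\}$. It is NP-complete \citep{karp,garey}. We may assume that every $a_i\le b$.

\begin{theorem}[\citealp{wang}]
\label{thm:main}
For every $p\in(0,\infty)$, the problem $\Stump_p$ is NP-complete.
\end{theorem}

\begin{proof}
\emph{Hardness.} Given a Subset Sum instance, take $x=0$, $\epsilon=1$ and
\begin{equation}
\label{eq:main}
F(z)=b-\frac12-\sum_{i=1}^n a_i\,\I(z_i\ge\eta_i),
\qquad\text{with any $\eta_i>0$ such that}\quad
\frac{a_i}{b+1}<\eta_i^p<\frac{a_i}{b}.
\end{equation}
Consider the points $z$ with $\{i:z_i\ge\eta_i\}=S$. Their score is $b-\frac12-a(S)$, so their label differs from that of $x$ exactly when $a(S)\ge b$. The minimum of $\|z\|_p^p$ over them is $\sum_{i\in S}\eta_i^p$, which by \eqref{eq:main} is below $1$ if $a(S)\le b$ and above $1$ if $a(S)\ge b+1$. Hence an adversarial example exists if and only if $a(S)=b$ for some $S$.

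\emph{Running time.} The admissible values of $\eta_i$ form a subinterval of $[0,1]$ of length at least $b^{-1/p}-(b+1)^{-1/p}\ge\frac1p(b+1)^{-1-1/p}$. Bisection therefore finds a dyadic $\eta_i$ in $O_p(\log(b+1))$ steps.

\emph{Membership.} The thresholds of an ensemble cut $\R^d$ into boxes on which it is constant. The certificate is a box $B$ whose label differs from that of $x$ and which meets the ball. To check the last condition, clamp each coordinate of $x$ to the closure of $B$. The resulting point $z$ uniquely minimizes every $|z_j-x_j|$, so it is the unique point of the closure nearest to $x$. Thus $B$ meets the ball if and only if $\|z-x\|_p<\epsilon$, or $\|z-x\|_p=\epsilon$ and $z\in B$. One power test, with $u_j=|z_j-x_j|/\epsilon$ and $c=1$, makes the comparison.
\end{proof}

The first paragraph of this proof replaces the whole argument of \citet{wang}. The other two paragraphs cover steps that are left implicit there. The score in \eqref{eq:main} is never $0$, and $\sum_{i\in S}\eta_i^p$ is never $1$. The same instances are therefore hard with strict splits, with an open ball, and with features restricted to $[0,1]$.

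\subsection{Verification without exact powers}
\label{sec:bits}

We now remove the power tests. All statements in this subsection refer to ordinary Turing machines.

\begin{corollary}
\label{cor:bits}
Fix $p\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Suppose that thresholds are written as $x_j\pm w^{1/p}$ and the radius as $C^{1/p}$, with $w$ and $C$ rational, as in the reduction of \citet{wang}. Then the problem is NP-complete.
\item[(b)] With rational data, $\Stump_p$ is NP-complete if $p$ is an integer, and NP-hard under many-one reductions if $p$ is rational.
\item[(c)] With rational data, $\Stump_p$ is NP-hard under Turing reductions for every $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\eta_i^p=a_i/(b+\frac12)$ in \eqref{eq:main}. The checker orders the thresholds on each feature by the signed numbers $\pm w$, and its final test compares a sum of the $w$'s with $C$. For (b), a power test with integer $p$ is rational arithmetic. If $p=r/s$ with positive integers $r,s$, the bisection compares $u^p$ with $c$ by comparing $u^r$ with $c^s$. Part (c) is proved in Appendix~\ref{app:turing}.
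\end{proof}

We do not prove membership in ordinary NP for rational data and non-integer $p$. The next proposition, proved in Appendix~\ref{app:limits}, shows that any proof of Theorem~\ref{thm:main} for all $p$ needs a convention such as power tests or the encoding in (a).

\begin{proposition}
\label{prop:limits}
With rational data, $\Stump_p$ is undecidable for all but countably many $p$. Moreover, if $\Stump_{1/2}$ is in NP, then so is the problem of deciding $\sum_i\sqrt{u_i}\le K$ for positive integers $u_i,K$.
\end{proposition}

To our knowledge, it is open whether this square-root-sum problem is in NP. See \citet{meiburg} for recent upper bounds in the counting hierarchy.

\section{Conclusion}

The hardness of $\ell_p$ stump verification follows from summing the inequalities $a_i/(b+1)<\eta_i^p<a_i/b$ over a subset. This one choice handles every $p\in(0,\infty)$, keeps the instance rational, and rules out ties.

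\appendix

\section{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

\begin{proof}
For a vector $u$ of $k$ positive rationals, let
\[
G_u(z)=k-\frac12-\sum_{i=1}^k\I(z_i\ge u_i).
\]
The score is negative exactly when $z_i\ge u_i$ for all $i$. So $(G_u,0,\epsilon)$ is a yes-instance if and only if $\|u\|_p\le\epsilon$.

For $u=(1,1)$ this condition reads $2^{1/p}\le\epsilon$. Distinct values of $p$ therefore give distinct languages, and only countably many languages are decidable. For $p=\frac12$ and $\epsilon=K^2$ the condition reads $\sum_i\sqrt{u_i}\le K$, which gives the second claim.
\end{proof}

\section{Proof of Corollary~\ref{cor:bits}(c)}
\label{app:turing}

We use the fact that $\exp$ and $\ln$ can be evaluated to $m$ bits in time polynomial in $m$ on any fixed compact interval of their domains \citep{brent}. The arguments below are brought into such an interval by splitting off powers of two.

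\begin{proof}
It suffices to find thresholds satisfying \eqref{eq:main} in polynomial time with an oracle for $\Stump_p$. Put $q=1/p$ and $r_i=a_i/(b+\frac12)$, so that $\frac1{b+1}<r_i<1$. By the mean value theorem, $r_i^q$ lies at distance at least $\gamma=\frac q2(b+1)^{-1-q}$ from both ends of the admissible interval for $\eta_i$.

The query $(G_{(1,1)},0,\epsilon)$ from Appendix~\ref{app:limits} tells us whether $2^q\le\epsilon$. Bisection with $m+O_p(1)$ queries thus gives a rational $\lambda\ge1$ within $2^{-m}$ of $2^q$. Then $q'=\log_2\lambda$ satisfies $q'\ge0$ and $|q'-q|\le2^{1-m}$, so
\[
|r_i^{q'}-r_i^{q}|\le 2^{1-m}\ln(b+1).
\]
Compute a rational $\eta_i$ within $2^{-m}$ of $r_i^{q'}=\exp(\ln\lambda\cdot\ln r_i/\ln2)$. Take $m=M\lceil\log_2(b+1)\rceil$, where $M$ is a sufficiently large integer depending only on $p$. The total error is then below $\gamma$, so $\eta_i$ is admissible. One more query, on the instance \eqref{eq:main}, decides Subset Sum.
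\end{proof}

\end{document}
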